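\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\so}{{\downarrow}}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\theoremstyle{definition}
\newtheorem{rems}[theor]{Remarks}
\numberwithin{equation}{section}

\title{Distortion of Sorted Gaussian Measurements\\ and the Noise Threshold of Shuffled Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times d$ standard Gaussian matrix. The unlabeled sensing map, which sends $x$ to the sorted entries of $Ax$, is known to be almost surely injective, and hence bi-Lipschitz, when $n\ge2d$. We determine its distortion up to constant factors, with probability tending to one as $d\to\infty$, for $(2+\varepsilon)d\le n\le d^{\alpha}$ with $\varepsilon$ and $\alpha$ fixed. It has order $n^{n/(n-2d)}$ for $n\le d\log d$ and order $\sqrt{nd}$ for $n\ge d^{1+\varepsilon}$, and its smallest order in this range is $d\log d$. At $n=2d$ it is $\exp(\Theta(d\log d))$. For $d\log d\le n\le d^\alpha$ we also find the order of the signal-to-noise ratio at which a unit vector can be estimated from shuffled measurements with Gaussian noise. It is $(d\log d)^2/\log(e+n/(d\log d))$. Well above this level least squares is consistent, and well below it no estimator correlates with the signal. The proofs use a bound on the spectrum of the covariance matrix of Gaussian order statistics, together with the Molien series of the symmetric group.
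\end{abstract}

\section{Introduction}

Measurements are often recorded without their labels. This happens in sampling at unknown locations, in record linkage and in the matching of point sets~\cite{uhv,pwc,hss}. In the linear model we observe the entries of $Ax$ in an unknown order, where $A\in\R^{n\times d}$ is known. Equivalently, we observe
\[
f_A(x):=\so(Ax),
\]
the vector of these entries in decreasing order. To recover $x$ we need $f_A$ to be injective and stable. Injectivity was settled in~\cite{uhv}: for Gaussian $A$ and $d\ge2$, it holds almost surely if $n\ge2d$, and it fails if $n<2d$. The map $f_A$ is continuous, piecewise linear and positively homogeneous, and every injective map of this kind is bi-Lipschitz~\cite[Lem.~3.4]{fsw},~\cite[Thm.~1.2]{tsoukanis}. That principle does not estimate the constants. Here we find their order of magnitude.

\subsection*{Notation}

Throughout, $A$ has independent $N(0,1)$ entries, $\|\cdot\|$ is the Euclidean or operator norm, and $\Pi$ is a permutation matrix. We put
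\[
a(f_A):=\inf_{x\ne y}\frac{\|f_A(x)-f_A(y)\|}{\|x-y\|},\qquad
b(f_A):=\sup_{x\ne y}\frac{\|f_A(x)-f_A(y)\|}{\|x-y\|},
\]
and the \emph{distortion} is $\kappa(f_A):=b(f_A)/a(f_A)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $c_\alpha,C_\alpha$ may depend on $\alpha$. We write $\gamma_n$ for the standard Gaussian measure on $\R^n$, and $\varphi,\Phi$ for the standard normal density and distribution function.

\subsection*{The Chamber Chart after a Gaussian Matrix}

Our starting point is the work of Tsoukanis~\cite{tsoukanis}. Let $\Lambda_G$ be the chart that moves a vector into a fundamental chamber of a reflection group $G$. A max filter applies $\Lambda_G$ first and a linear map afterwards. It is shown in~\cite{tsoukanis} that its limiting distortion, for Gaussian templates, depends only on the two extreme eigenvalues of the second-moment matrix of $\Lambda_G(\xi)$, where $\xi$ is a standard Gaussian vector. For the symmetric group the chart is sorting, and the main step there is a lower bound on the smallest eigenvalue of
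\[
\Sigma_n:=\Cov(\so\xi),\qquad \xi\sim N(0,I_n).
\]

We study the composition in the other order, $x\mapsto\Lambda_G(Ax)$. For the sign group this is phase retrieval, whose distortion modulo sign tends to a constant as $n/d\to\infty$~\cite{xia}. For the symmetric group it is $f_A$. The lower constant is then set by two distant points whose measurements nearly agree after a permutation, so it cannot be read from one linear piece. The matrix $\Sigma_n$ enters again, but now through its whole spectrum.

\subsection*{Main Results}

\noindent\textbf{1. The distortion of unlabeled sensing.}
Fix $\varepsilon>0$ and $\alpha>1$. With probability tending to one as $d\to\infty$, the distortion has the following order, with constants that depend only on $\varepsilon$ and $\alpha$ (Theorem~\ref{thm:dist}).
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\hline
Number of measurements & Distortion $\kappa(f_A)$\\
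\hline
$n=2d$ & $\exp(\Theta(d\log d))$\\
$(2+\varepsilon)d\le n\le d\log d$ & $\Theta\bigl(n^{n/(n-2d)}\bigr)$\\
$d\log d\le n\le d^\alpha$ & $\Theta\Bigl(\sqrt{nd\log d\,/\log\bigl(e+\tfrac{n}{d\log d}\bigr)}\Bigr)$\\
in particular, $d^{1+\varepsilon}\le n\le d^\alpha$ & $\Theta\bigl(\sqrt{nd}\bigr)$\\
\hline
\end{tabular}
\end{center}
For example, $3d$ measurements give distortion $\Theta(d^3)$, and $4d$ measurements give $\Theta(d^2)$. In the last row the lower Lipschitz constant stays of order $d^{-1/2}$ as $n$ grows. With labels it would be of order $\sqrt n$.

\smallskip
\noindent\textbf{2. The noise threshold of shuffled regression.}
Suppose that we observe $Ax+\sigma w$ in random order, where $\|x\|=1$ and $w\sim N(0,I_n)$. For $d\log d\le n\le d^\alpha$, the critical signal-to-noise ratio $\sigma^{-2}$ has order
\[
\frac{(d\log d)^2}{\log\bigl(e+n/(d\log d)\bigr)}
\]
(Theorem~\ref{thm:noise}). If $\sigma^{-2}$ has larger order, the least squares estimator has error $O(\sigma)$ in probability. If it has smaller order, every estimator is asymptotically orthogonal to a uniformly random $x$. For $d^{1+\varepsilon}\le n\le d^\alpha$ the threshold has order $d^2\log d$.

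\smallskip
\noindent\textbf{3. The spectrum of Gaussian order statistics.}
We prove that the $j$-th largest eigenvalue of $\Sigma_n$ is at most $Cj^{-2}\log(en/j)$ for $j\ge C\log n$ (Lemma~\ref{lem:spectrum}). At $j=n$ this matches the lower bound of~\cite[Lem.~3.1]{tsoukanis} up to a constant.

\subsection*{Relation to Prior Work}

The uniqueness theorem of~\cite{uhv} was extended to other families of transformations in~\cite{dokmanic,tsakiris}. Local stability under small noise is treated in~\cite{uhv}. We are not aware of an earlier determination of the order of $a(f_A)$ in any of the ranges above. The sorting embeddings of~\cite{dym,lester} concern the dual problem, in which the directions are known and the point cloud is unknown.

For shuffled regression with Gaussian design, the known thresholds concern the permutation. Its exact recovery requires a signal-to-noise ratio polynomial in $n$~\cite{pwc}. When $d=o(n)$, the thresholds for exact and almost exact recovery are $n^{4+o(1)}$ and $n^{2+o(1)}$~\cite{lwx}. For the estimation of $x$, the impossibility result of~\cite{hss} applies to ratios of order at most $d/\log\log n$. Theorem~\ref{thm:noise} locates the threshold between these bounds. For $d^{1+\varepsilon}\le n\le d^\alpha$ it shows that $x$ can be estimated at a polynomially smaller ratio than the permutation.

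Several of our tools come from earlier work. Cycle decompositions and union bounds over permutations are used in~\cite{uhv,dokmanic,pwc,lwx}. The product formula for the second moment of the likelihood ratio of two unmatched samples goes back to Bai and Hsing~\cite{baihsing}; see also~\cite{elimelech,jwx}. Truncated second moments are used to rule out estimation in~\cite{banks,rxz}. Variances of order statistics are bounded through R\'enyi's representation and the hazard rate in~\cite{boucheron}. Finally, Lemma~\ref{lem:smallball} follows the idea of~\cite[Lem.~3.1]{tsoukanis}, which is to condition until many points move independently in short intervals.

\subsection*{Organization}

\begin{itemize}
\item Section~\ref{sec:results} states the three theorems.
\item Section~\ref{sec:order} contains three lemmas on order statistics.
\item Section~\ref{sec:growth} proves the bounds on the distortion. We first bound $a(f_A)$ from below, and then we find a pair $(x,-x)$ that gives the matching upper bound.
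\item Section~\ref{sec:noise} proves the noise threshold.
\end{itemize}

\section{Sorted Gaussian Measurements}\label{sec:results}

\subsection{The Critical Scale}

By the rearrangement inequality,
\begin{equation}\label{eq:match}
\|\so u-\so v\|=\min_\Pi\|u-\Pi v\|\qquad(u,v\in\R^n).
\end{equation}
So sorting is $1$-Lipschitz. It also preserves norms, and hence $b(f_A)=\|A\|$. For $n\ge d$, all singular values of $A$ lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$~\cite[Thm.~II.13]{davidson}. We apply this to $A$ and to its first column. With probability at least $1-Ce^{-cn}$,
\begin{equation}\label{eq:norm}
\tfrac12\sqrt n\le\|A\|\le3\sqrt n,\qquad\text{and}\qquad
\min_{\|y\|=1}\|Ay\|\ge\tfrac12\sqrt n\ \text{ if }n\ge16d.
\end{equation}
It remains to estimate $a(f_A)$. For $d\ge2$ define
\[
\ell:=\log\Bigl(e+\frac n{d\log d}\Bigr),\qquad
\sigma_*=\sigma_*(n,d):=\frac{\sqrt\ell}{d\log d},\qquad
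\omega_n(t):=\min\bigl\{\sqrt n\,t,\ \sqrt t\,\log^{1/4}(e+nt)\bigr\}.
\]
The function $\omega_n(t)^2/t$ is nondecreasing, and $\omega_n(t)/t$ is nonincreasing. Thus
\begin{equation}\label{eq:omega}
\sqrt s\,\omega_n(t)\le\omega_n(st)\le s\,\omega_n(t)\qquad(s\ge1).
\end{equation}
Since $\ell\ge1$, we also have
\begin{equation}\label{eq:ell}
\ell\le\log(e+nt\sigma_*)\le\ell+\log(t\sqrt\ell)\le3t\ell\qquad(t\ge1).
\end{equation}
In particular
\begin{equation}\label{eq:omegastar}
\omega_n(\sigma_*)^2\le\frac{2\ell}{d\log d},\qquad\text{and}\qquad
\omega_n(\sigma_*)^2\ge\frac{\ell}{d\log d}\ \text{ if }n\ge d\log d .
\end{equation}

\subsection{Distortion and Noise Threshold}

In the three theorems, $\alpha>1$ is fixed and $d$ is larger than a number $d_0(\alpha)$.

\begin{theor}\label{thm:dist}
For each $n$ with $2d\le n\le d^\alpha$, the following holds with probability at least $1-Cd^{-1/2}$.
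\begin{enumerate}[(a)]
\item If $n\le d\log d$, then
\[
(cn)^{\frac{n-1}{n-2d+3}}\ \le\ \kappa(f_A)\ \le\ (Cn)^{\frac{n}{n-2d+1}}.
\]
\item If $n\ge d\log d$, then
\[
c\,\sqrt{\frac{nd\log d}{\ell}}\ \le\ \kappa(f_A)\ \le\ C_\alpha\sqrt{\frac{nd\log d}{\ell}} .
\]
\end{enumerate}
\end{theor}

The upper bound in (b) comes from an estimate at every scale.

\begin{theor}\label{thm:modulus}
Let $d\log d\le n\le d^\alpha$. With probability at least $1-e^{-d}$, all $x,y\in\R^d$ with $\max\{\|x\|,\|y\|\}\ge1$ satisfy
\[
\|f_A(x)-f_A(y)\|\ \ge\ c_\alpha\,\omega_n\bigl(\min\{\|x-y\|,\sigma_*\}\bigr).
\]
\end{theor}

For the third theorem let $Y:=\Pi(Ax+\sigma w)$, where $\|x\|=1$, $\sigma>0$, $w\sim N(0,I_n)$, the permutation $\Pi$ is uniform, and $A,w,\Pi,x$ are independent. An \emph{estimator} is a measurable function of $(A,Y)$. A \emph{least squares estimator} $\hat x_{\rm LS}$ is one that minimizes $z\mapsto\|f_A(z)-\so Y\|$ over $\R^d$.

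\begin{theor}\label{thm:noise}\leavevmode
\begin{enumerate}[(a)]
\item Let $d\log d\le n\le d^\alpha$ and $\sigma\le\sigma_*$. For every unit vector $x$ and every $1\le t\le\sigma_*/\sigma$,
\[
\PP\bigl(\|\hat x_{\rm LS}-x\|>3t\sigma\bigr)\le C_\alpha/t+e^{-d}.
\]
\item Let $d\log d\le n\le d^\alpha$ and $\sigma\ge\sigma_*$, and let $x$ be uniform on the unit sphere. Every estimator $\hat x$ with $\|\hat x\|\le1$ satisfies
\[
\EX\inner{\hat x}{x}^2\le C\bigl(\sqrt{\sigma_*/\sigma}+d^{-1/2}\bigr).
\]
\item Let $n$ be arbitrary and $\sigma^{-2}\le\frac18d\log d$. For $x$ and $\hat x$ as in (b), $\EX\inner{\hat x}{x}^2\le Cd^{-1/2}$.
\end{enumerate}
\end{theor}

\begin{rems}\leavevmode
\begin{enumerate}[(i)]
\item If $n\ge(2+\varepsilon)d$, both exponents in Theorem~\ref{thm:dist}(a) are bounded and equal $n/(n-2d)+O_\varepsilon(1/n)$. This gives the second row of the table.
\item The lower bound in Theorem~\ref{thm:dist}(a) is at least $cn\,(cn)^{(2d-4)/n}\ge cn\exp(d\log d/n)\ge c\,d\log d$. The lower bound in (b) is also at least $c\,d\log d$. So the smallest order of the distortion for $2d\le n\le d^\alpha$ is $d\log d$, and it occurs when $n$ has order $d\log d$.
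\item Theorem~\ref{thm:noise} is a statement about information. We do not claim that $\hat x_{\rm LS}$ can be computed efficiently. We also do not determine the distortion or the threshold when $n$ is superpolynomial in $d$.
\end{enumerate}
\end{rems}

\section{Three Lemmas on Order Statistics}\label{sec:order}

In this section $n\ge30$, and $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $\Sigma_n$.

\begin{lem}\label{lem:spectrum}
We have $\lambda_1\le1$, and
\[
\lambda_j\le\frac{C\log(en/j)}{j^2}\qquad\text{for }C\log n\le j\le n.
\]
\end{lem}

\begin{proof}
The first claim follows from the Gaussian Poincar\'e inequality, because sorting is $1$-Lipschitz. Let $X_1\ge\dots\ge X_n$ be the coordinates of $X:=\so\xi$. We first show that
\begin{equation}\label{eq:incr}
\Var(X_i-X_j)\le\frac{C\,(j-i)}{i^2\log(en/j)}\qquad\text{for }1\le i<j\le\frac{n+1}2 .
\end{equation}
Define $\Psi$ by $1-\Phi(\Psi(s))=e^{-s}$. By R\'enyi's representation we may take $X_i=\Psi(S_i)$, where $S_i:=\sum_{l=i}^nE_l/l$ and the $E_l$ are independent standard exponential variables. The normal hazard rate $\mathsf h:=\varphi/(1-\Phi)$ satisfies $0<\mathsf h'<1$~\cite{sampford}, and $\Psi'=1/\mathsf h(\Psi)$. Hence $\Psi'$ is decreasing and $|\Psi''|\le(\Psi')^3$.

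The derivative of $X_i-X_j$ in $E_l$ is zero for $l<i$. It is $\Psi'(S_i)/l$ for $i\le l<j$, and $(\Psi'(S_i)-\Psi'(S_j))/l$ for $l\ge j$. The difference $S_i-S_j$ is independent of $S_j$ and has second moment at most $2(j-i)^2/i^2$. Also $\sum_{l\ge j}l^{-2}\le2/j$. The product exponential measure satisfies the Poincar\'e inequality with constant $4$~\cite{bobkov}, so
\[
\Var(X_i-X_j)\le\frac{C(j-i)}{i^2}\,\EX\bigl[\Psi'(S_j)^2+\Psi'(S_j)^6\bigr].
\]
Let $U:=e^{-S_j}$, which has the $\operatorname{Beta}(j,n+1-j)$ law. The standard estimate $\varphi(\Phi^{-1}(u))\ge c\,u(1-u)\sqrt{\log(e/u)}$ gives
\[
\Psi'(S_j)^2+\Psi'(S_j)^6\le\frac{C}{(1-U)^6\log(e/U)}\le\frac{C\,(1+nU/j)}{(1-U)^6\log(en/j)} .
\]
The second inequality is clear for $U\le j/n$. For $U\ge j/n$ it holds because $u\log(e/u)$ increases on $(0,1]$. Finally, $\EX(1-U)^{-6}\le C$ and $\EX[U(1-U)^{-6}]\le Cj/n$, since $j\le(n+1)/2$. This proves~\eqref{eq:incr}.

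Now fix an integer $k$ with $\log n\le k\le n$, and let $L:=\log(en/k)\le2k$. We divide the indices $i\le(n+1)/2$ into blocks. Each $i\le k$ is a block by itself. The other indices lie in the intervals $\bigl((n+1)2^{-s-1},(n+1)2^{-s}\bigr]$ with $1\le s\le2L$. We cut the $s$-th interval into $b_s:=\lceil k/\sqrt{sL}\rceil$ pieces of equal length, and these pieces define the other blocks. The indices above $(n+1)/2$ are treated by symmetry. There are at most $C_0k$ blocks, for an absolute integer $C_0$.

Let $V$ be the space of vectors that are constant on each block. We approximate $X-\EX X$ in $V$ by using its last entry in each block. By~\eqref{eq:incr}, an index in the $s$-th interval has mean square error at most $C2^s/(nb_ss)$. Therefore
\[
\sum_{j>C_0k}\lambda_j\ \le\ \EX\dist(X-\EX X,V)^2\ \le\ \sum_{s\le2L}\frac{C}{b_ss}\ \le\ \frac{CL}{k},
\]
where the first inequality is Ky Fan's principle. For $4C_0\log n\le j\le n$ take $k:=\lfloor j/(2C_0)\rfloor$. The left side is then at least $j\lambda_j/2$, and the lemma follows.
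\end{proof}

The second lemma describes the effect of noise on a sorted Gaussian vector. We call a function of one or two vectors in $\R^n$ \emph{symmetric} if it is unchanged when the coordinates of any one argument are permuted. The symmetric functions in $L^2(\gamma_n)$ have an orthonormal basis of symmetrized Hermite polynomials $e_\nu$. Here $\nu$ runs over the partitions with at most $n$ parts, $e_\nu$ has degree $|\nu|$, and $e_\emptyset=1$. If $\xi,\xi'$ are jointly Gaussian standard vectors with $\EX\xi'\xi^{\!\top}=\rho I_n$, then
\begin{equation}\label{eq:hermite}
\EX[e_\nu(\xi')\mid\xi]=\rho^{|\nu|}e_\nu(\xi).
\end{equation}
For $0\le r<1$, Mehler's formula gives the pointwise identity
\begin{equation}\label{eq:mehler}
K_r(g,g'):=\sum_\nu r^{|\nu|}e_\nu(g)e_\nu(g')
=\frac{(1-r^2)^{-n/2}}{n!}\sum_\Pi\exp\Bigl(\frac{2r\inner{g}{\Pi g'}-r^2\|g\|^2-r^2\|g'\|^2}{2(1-r^2)}\Bigr).
\end{equation}
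Given $\sigma>0$ and independent $\xi,w\sim N(0,I_n)$, we always put
\begin{equation}\label{eq:coupling}
r:=(1+\sigma^2)^{-1/2},\qquad \xi':=r(\xi+\sigma w).
\end{equation}
Then $\EX F(\xi,\xi')=\iint FK_r\,d\gamma_n\,d\gamma_n$ for every symmetric $F\ge0$. In other words, $K_r$ is the density of $(\so\xi,\so\xi')$ with respect to the product of its marginals.

\begin{lem}\label{lem:noise}
Let $\xi,\xi'$ be as in~\eqref{eq:coupling}.
\begin{enumerate}[(a)]
\item $\EX\|\so\xi-\so\xi'\|^2\le n\sigma^2$. If $\sigma\le(\log n)^{-2}$, then $\EX\|\so\xi-\so\xi'\|^2\le C\omega_n(\sigma)^2$.
\item If $\sigma\ge1/n$, then $\EX\log_+K_r(\xi,\xi')\le C\sigma^{-1}\sqrt{\log(e+n\sigma)}+C\log^2n$.
\end{enumerate}
\end{lem}

\begin{proof}
Both quantities are controlled by $J:=\frac12\log\det(I_n+\sigma^{-2}\Sigma_n)$. Suppose that $\sigma\ge1/n$, and put $k:=\sigma^{-1}\sqrt{\log(e+n\sigma)}$. The first $C\log n$ eigenvalues contribute at most $C\log^2n$ to $J$. Since $\log(en/j)\le2\log(e+n\sigma)+\log_+(k/j)$, Lemma~\ref{lem:spectrum} gives $\lambda_j/\sigma^2\le C(k/j)^2(1+\log_+(k/j))$ for the others. Hence
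\begin{equation}\label{eq:J}
J\le C\log^2n+k\int_0^\infty\log\bigl(1+Ct^{-2}(1+\log_+(1/t))\bigr)\,dt\le C\log^2n+Ck .
\end{equation}

(a) We have $\EX\|\xi-\xi'\|^2=2n(1-r)\le n\sigma^2$. This gives the first claim, and also the second one when $\sigma\le1/n$. Next let $v_1,\dots,v_n$ be an orthonormal eigenbasis of $\Sigma_n$. Let $F_l$ be the Hermite component of degree $l$ of the $1$-Lipschitz function $F(g):=\inner{v_j}{\so g}$. Then $\sum_{l\ge1}\|F_l\|_{L^2}^2=\lambda_j$ and $\sum_ll\|F_l\|_{L^2}^2=\EX\|\nabla F\|^2\le1$, so
\[
\EX(F(\xi)-F(\xi'))^2=2\sum_{l\ge1}(1-r^l)\|F_l\|_{L^2}^2\le2\min\{\lambda_j,\sigma^2\}\le4\sigma^2\log(1+\lambda_j/\sigma^2).
\]
Summing over $j$ gives the bound $8\sigma^2J$. For $1/n\le\sigma\le(\log n)^{-2}$, this is at most $C\sigma\sqrt{\log(e+n\sigma)}$ by~\eqref{eq:J}.

(b) The number $\EX\log K_r(\xi,\xi')$ is the mutual information $I(\so\xi;\so\xi')$. Given $\so\xi$, the vector $\so\xi'$ has the law of $r\,\so(\so\xi+\sigma w)$. Data processing and the Gaussian maximum entropy bound give
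\[
I(\so\xi;\so\xi')\le I(\so\xi;\so\xi+\sigma w)\le J .
\]
The negative part of $\log K_r(\xi,\xi')$ has mean at most $1$, because $t\log(1/t)\le1$. Now use~\eqref{eq:J}.
\end{proof}

The last lemma shows that two fixed sorted projections are rarely close.

\begin{lem}\label{lem:smallball}
There is an absolute constant $T\ge e^4$ with the following property. Let $T/n\le h\le(\log n)^{-1/2}$ and $\|x\|\le\|y\|=1$. Suppose that $\inner xy\le0$ or $\dist(x,\R y)\ge h$. Then
\[
\PP\bigl(\|f_A(x)-f_A(y)\|\le c\,\omega_n(h)\bigr)\le4\exp\Bigl(-\frac{\sqrt{\log(nh)}}{4h}\Bigr).
\]
\end{lem}

\begin{proof}
Let $u:=Ax$, $v:=Ay$, $\rho:=\inner xy$ and $\tau:=\dist(x,\R y)$. The pairs $(u_i,v_i)$ are independent, $v_i\sim N(0,1)$, and the law of $u_i$ given $v_i$ is $N(\rho v_i,\tau^2)$. Put $L:=\frac12\sqrt{\log(nh)}\ge1$ and $B:=\lfloor L/h\rfloor\ge L/(2h)$. Consider the bins $I_j:=[1+(j-1)h,1+jh)$ for $1\le j\le B$, and let
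\[
n_j:=n\gamma_1(I_j)\ge nh\,\varphi(1+L)\ge c(nh)^{3/4}\ge cT^{3/4}.
\]
On each bin, $\varphi$ varies by a factor at most $e^{h(1+L)}\le e^2$. Moreover $\PP(u_i\in I_j)\le\gamma_1(I_j)$, because $s^{-1}\varphi(t/s)$ increases in $s\in(0,1]$ when $t\ge1$.

Let $\psi_j(t):=\dist(t,\R\setminus I_j)$, and define
\[
\Delta_j:=\sum_{i=1}^n\bigl(\psi_j(v_i)-\psi_j(u_i)\bigr),\qquad
N_j:=\#\{i:u_i\in I_j\}+\#\{i:v_i\in I_j\}.
\]
We may sort $u$ and $v$ in the first sum. Only the indices for which $(\so u)_i$ or $(\so v)_i$ lies in $I_j$ contribute. There are at most $N_j$ of them, and each index occurs for at most two bins. Since $\psi_j$ is $1$-Lipschitz, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tents}
\sum_{j:\,N_j>0}\Delta_j^2/N_j\le2\,\|\so u-\so v\|^2 .
\end{equation}
The left side depends only on the pairs $(u_i^+,v_i)$, where $u_i^+:=\max\{u_i,0\}$.

For each $j$ there is a probability measure $\mu_j$ such that the law of $u_i^+$ given $v_i=t$ dominates $\frac15\mu_j$ for all $t\in I_j$. If $\rho\le0$, take the point mass at $0$. If $\tau\ge h$, the conditional density of $u_i$ is at least $\varphi(1)/\tau$ on the interval of length $\tau$ centered at $\rho$ times the midpoint of $I_j$, and $\varphi(1)>\frac15$. So the law of $(u_i^+,v_i)$ dominates
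\[
c_1\sum_j\gamma_1(I_j)\,\mu_j\otimes\operatorname{Unif}(I_j),\qquad c_1:=e^{-2}/5 .
\]
We may therefore generate the pairs independently as follows. With probability $c_1\gamma_1(I_j)$ the index $i$ is \emph{free in bin $j$}, and its pair is drawn from $\mu_j\otimes\operatorname{Unif}(I_j)$. Otherwise the pair is drawn from the remaining part of the law. Let $m_j$ be the number of indices that are free in bin $j$.

Call a bin \emph{regular} if $m_j\ge c_1n_j/2$ and both counts in the definition of $N_j$ are at most $2n_j$. Summed over a fixed set of at least $B/6$ bins, each of these three counts is binomial. By Chernoff's bound, a given one of the three conditions fails on all bins of the set with probability at most $\exp(-cT^{3/4}B)$. There are at most $2^B$ such sets. For $T$ large, it follows that at least $B/2$ bins are regular, with probability at least $1-3e^{-B}$.

Now condition on everything except the positions of the free $v_i$ inside their bins. This fixes the regular bins. The variables $\Delta_j$ become independent, and $\Delta_j$ is a constant plus a sum of $m_j$ independent uniform variables on $[0,h/2]$. A log-concave density is bounded by the reciprocal of its standard deviation~\cite[Lem.~5.5]{lovasz}. Hence, for a regular bin, $|\Delta_j|<\varepsilon h\sqrt{m_j}$ has conditional probability at most $14\varepsilon$. For a small absolute $\varepsilon$, this happens in $B/4$ or more regular bins with probability at most $2^B(14\varepsilon)^{B/4}\le e^{-B}$.

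Thus, with probability at least $1-4e^{-B}$, at least $B/4$ bins satisfy $\Delta_j^2/N_j\ge ch^2$. Then~\eqref{eq:tents} gives $\|\so u-\so v\|^2\ge chL\ge c\,\omega_n(h)^2$.
\end{proof}

\section{Proofs of the Growth Laws}\label{sec:growth}

From now on $\alpha$ is fixed and $d$ is sufficiently large.

\subsection{Counting Permutations}

For an $n\times n$ permutation matrix $\Pi$ let $k(\Pi):=\operatorname{rank}(I-\Pi)$, which is $n$ minus the number of cycles. Let $l(\Pi)\le n/2$ be the multiplicity of the eigenvalue $-1$, which is the number of even cycles. We use the facts
\begin{equation}\label{eq:perm}
\#\{\Pi:k(\Pi)=k\}\le\binom nkn^k,\qquad
\prod_{\zeta\ne1}|1-\zeta|\ge1,\qquad\prod_{\zeta\ne-1}|1+\zeta|\ge1,
\end{equation}
where $\zeta$ runs over the eigenvalues of $\Pi$. The first follows from $\sum_\Pi t^{k(\Pi)}=\prod_{j<n}(1+jt)$. In the second, each cycle contributes its length. In the third, an even cycle contributes its length and an odd cycle contributes $2$.

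\begin{prop}\label{prop:count}
Let $n\ge2d$. With probability at least $1-Ce^{-cn}$, the following hold.
\begin{enumerate}[(i)]
\item $a(f_A)\ge\sqrt n\,(Cn)^{-n/(n-2d+1)}$.
\item If $n\ge d\log d$, then $\|f_A(x)-f_A(y)\|\ge c\sqrt n\,\min\{\|x-y\|,1/n\}$ whenever $\|x\|\le\|y\|=1$.
\end{enumerate}
\end{prop}

\begin{proof}
All events below are intersected with $\{\|A\|\le3\sqrt n\}$. Let $s:=n-2d+1$. Writing $x=p+q$ and $y=p-q$, we have
\[
Ax-\Pi Ay=W_\Pi(p,q):=(I-\Pi)Ap+(I+\Pi)Aq .
\]
For $0<\eta\le1$, call a triple $(\Pi,p,q)$ \emph{bad} if $\|q\|=1$ and $\|W_\Pi(p,q)\|\le\eta\sqrt n$. Moving each of $p$ and $q$ by at most $\eta$ changes $W_\Pi$ by at most $12\eta\sqrt n$. The unit sphere has an $\eta$-net of size $C^d\eta^{1-d}$. For $R\ge\eta$, the shell $R\le\|p\|\le2R$ has an $\eta$-net of size $(CR/\eta)^d$.

For a fixed triple with $\|q\|=1$, the vector $W_\Pi(p,q)$ is Gaussian. The cross terms in its covariance cancel, since $(I-\Pi)(I+\Pi)^{\!\top}$ is antisymmetric. So the covariance has eigenvalues
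\[
\|p\|^2|1-\zeta|^2+|1+\zeta|^2 .
\]
By~\eqref{eq:perm}, their product is at least $\|p\|^{2k(\Pi)}$ and at least $\|p\|^{2l(\Pi)}$. If $p=0$, then $n-l(\Pi)$ of them have product at least $1$. If $j$ of the covariance eigenvalues of a Gaussian vector $W\in\R^n$ have product at least $D^2$, a bound on the density of its projection to those $j$ directions gives
\[
\PP(\|W\|\le t\sqrt n)\le(en/j)^{j/2}t^j/D\le e^{n/2}t^j/D .
\]
Fix $\Pi$, and write $k=k(\Pi)$ and $l=l(\Pi)$. Union bounds over the nets give three estimates.
\begin{enumerate}
\item[(E1)] If $k\le d$, a bad triple exists with probability at most $C^n\eta^{n-k}\eta^{1-d}\le C^n\eta^s$. Indeed, the projection of $W_\Pi(p,q)$ onto $\ker(I-\Pi)$ equals that of $2Aq$, so no net is needed for $p$.
\item[(E2)] For $R\ge\eta$, a bad triple with $R\le\|p\|\le2R$ exists with probability at most $C^n\eta^s\min\{R^{d-k},R^{d-l}\}$.
\item[(E3)] A bad triple with $\|p\|\le\eta$ exists with probability at most $C^n\eta^{n-l-d+1}$. Here we move $p$ to $0$.
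\end{enumerate}

Let $1\le R_0\le n$. We use (E1) when $k\le d$. When $k>d$ we sum (E2) over $R=2^iR_0$, $i\ge0$. By~\eqref{eq:perm},
\begin{equation}\label{eq:large}
\PP(\text{some bad triple has }\|p\|\ge R_0)\le C^n\eta^s\bigl(n^d+R_0^d(1+n/R_0)^n\bigr)\le C^nn^d(n/R_0)^{n-d}\eta^s .
\end{equation}
Next let $\eta\le1/n$. For $\eta\le R\le1$, the bound in (E2) is at most $C^n\max\{\eta^s,\eta^{n-l-d+1}\}$. At most $2^nn^{n-l}$ permutations have $l$ even cycles, because they satisfy $k\le n-l$. Since $l\le n/2$,
\[
n^{n-l}\eta^{n-l-d+1}\le(n\eta)^{n/2}\eta^{1-d}\le(n^n\eta^s)^{1/2}.
\]
Summing (E2) over $R=2^i\eta\le1$ and adding (E3), we obtain
\begin{equation}\label{eq:small}
\PP(\text{some bad triple has }\|p\|\le1)\le C^n\log(e/\eta)\bigl(n^n\eta^s+(n^n\eta^s)^{1/2}\bigr).
\end{equation}

For (i), take $\eta:=(\beta/n)^{n/s}$ with $0<\beta<1$, and $R_0=1$. The sum of~\eqref{eq:large} and~\eqref{eq:small} is at most $C^n\log(e/\beta)\beta^{n/2}$, which is at most $e^{-n}$ for a small absolute $\beta$. If there is no bad triple, then $a(f_A)\ge\eta\sqrt n/2$ by~\eqref{eq:match} and homogeneity.

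For (ii), note that $n\ge d\log d$ implies $d\log n\le2n$ and $s\ge n/2$. For each power of two $R_0\in[1,n]$ take $\eta:=\beta R_0/n$. Then~\eqref{eq:large} is at most $C^nn^{2d}\beta^{n/2}$, which is at most $e^{-2n}$ for a small absolute $\beta$. Outside the union of these events, homogeneity gives
\[
\|W_\Pi(p,q)\|\ge\frac{\beta}{2\sqrt n}\min\{\|p\|,n\|q\|\}\qquad\text{whenever }\|p\|\ge\|q\| .
\]
Let $\|y\|=1$, so that $\max\{\|p\|,\|q\|\}\ge\frac12$. If $\|p\|\ge\|q\|$, the last display gives (ii). Otherwise $\|x-y\|\ge1$, and (ii) follows from (i), because $(Cn)^{n/s}\le(Cn)^{1+4d/n}$ is at most a constant times $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:modulus}}

\begin{proof}
By homogeneity and~\eqref{eq:omega}, it suffices to treat $\|x\|\le\|y\|=1$. Let $h_*:=\beta\sigma_*$, where $\beta\in(0,1)$ will depend only on $\alpha$. Let $\mathcal H$ be the set of numbers $2^{-i}h_*$, $i\ge0$, that are at least $T/n$. All of them are at most $(\log n)^{-1/2}$.

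Suppose that $\mathcal H\ne\emptyset$. Then $\ell\le\log(e+nh_*/\beta)\le\log(2e/\beta)\log(nh_*)$. The function $\sqrt{\log(nh)}/h$ decreases for $nh\ge e$. Hence, if $\beta$ is small enough, every $h\in\mathcal H$ satisfies
\[
\frac{\sqrt{\log(nh)}}{4h}\ge\frac{d\log d}{4\beta\sqrt{\log(2e/\beta)}}\ge7\alpha\,d\log d\ge7d\log n .
\]
Let $S_h$ be the set of pairs $(x,y)$ that satisfy the hypothesis of Lemma~\ref{lem:smallball}. It contains an $n^{-2}$-net of size at most $n^{5d}$. On the event~\eqref{eq:norm}, passing to the net changes $\|f_A(x)-f_A(y)\|$ by at most $6n^{-3/2}$, while $\omega_n(h)\ge n^{-1/2}$. So, outside a further event of probability at most $4|\mathcal H|n^{-2d}\le n^{-d}$,
\begin{equation}\label{eq:far}
\|f_A(x)-f_A(y)\|\ge c\,\omega_n(h)\qquad\text{for all }h\in\mathcal H\text{ and }(x,y)\in S_h .
\end{equation}
If $\mathcal H=\emptyset$, then~\eqref{eq:far} is vacuous. With probability at least $1-e^{-d}$, we have~\eqref{eq:norm}, \eqref{eq:far} and Proposition~\ref{prop:count}(ii) together.

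Fix a pair, and put $\delta:=\|x-y\|$, $t:=\min\{\delta,\sigma_*\}$, $\rho:=\inner xy$ and $\tau:=\dist(x,\R y)$. Then $\delta\le1-\rho+\tau$. If $t\le26T/(\beta n)$, Proposition~\ref{prop:count}(ii) gives the lower bound $c_\alpha\sqrt n\,t\ge c_\alpha\omega_n(t)$. If $\rho>0$ and $\tau\le(1-\rho)/12$, then
\[
\|f_A(x)-f_A(y)\|\ge\|Ay\|-\|Ax\|\ge(1-\rho)\|Ay\|-\tau\|A\|\ge\tfrac14\sqrt n\,(1-\rho)\ge\tfrac15\omega_n(t).
\]
In the remaining case $t>26T/(\beta n)$, and either $\rho\le0$ or $\tau\ge\delta/13$. Let $h$ be the largest number $2^{-i}h_*$, $i\ge0$, that is at most $\delta/13$. Then $h\ge\beta t/26>T/n$. So $h\in\mathcal H$ and $(x,y)\in S_h$, and the claim follows from~\eqref{eq:far} and~\eqref{eq:omega}.
\end{proof}

\subsection{Nearly Symmetric Projections}\label{subsec:sym}

To bound $a(f_A)$ from above, we find a unit vector $x$ for which the entries of $Ax$ are almost symmetric about the origin. We use a second moment argument. Its correlations are bounded by the Molien series of $S_n$. For $0\le t<1$,
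\[
\sum_\nu t^{|\nu|}=\prod_{j=1}^n\frac1{1-t^j}\le P(t):=\prod_{j=1}^\infty\frac1{1-t^j}.
\]
The right side does not depend on $n$. Since $1-t^l\ge l(1-t)t^{l-1}$,
\begin{equation}\label{eq:P}
\log P(t)=\sum_{l\ge1}\frac{t^l}{l(1-t^l)}\le\frac{2t}{1-t}\le\frac4{1-t^2},\qquad\text{and so}\qquad P(t)-1\le4tP(t).
\end{equation}

Let $x,x'$ be independent and uniform on the unit sphere of $\R^d$, and put $\rho:=\inner x{x'}$ and $\theta:=\sqrt{1-\rho^2}$. The variable $\theta^2$ has the $\operatorname{Beta}(\frac{d-1}2,\frac12)$ law, which stochastically dominates $\operatorname{Beta}(\frac{d-1}2,1)$. Thus $\PP(\theta\le t)\le t^{d-1}$ for all $t>0$. Define
\[
\mathcal N:=\{\theta\le d^{-1/3}\},\qquad M:=d^{d/4}.
\]
Splitting at $\theta=\frac12$ and using~\eqref{eq:P}, we get
\[
\EX[P(|\rho|)^2;\mathcal N^c]\le e^{32}+2^{1-d}e^{8d^{2/3}}\le C.
\]
Since $\EX\rho^2=1/d$ and $\EX\rho^4\le3/d^2$, it follows that
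\begin{equation}\label{eq:overlap}
\EX[\,|\rho|P(|\rho|);\mathcal N^c]\le Cd^{-1/2},\qquad
\EX[\rho^2P(|\rho|);\mathcal N^c]\le Cd^{-1},\qquad
M\,\PP(\mathcal N)\le d^{-1}.
\end{equation}
Finally, let $30\le n\le d^\alpha$, $t\ge1$ and $\sigma=t\sigma_*(n,d)\ge1/n$. Lemma~\ref{lem:noise}(b), \eqref{eq:ell} and Markov's inequality give
\begin{equation}\label{eq:trunc}
\PP\bigl(K_r(\xi,\xi')>M\bigr)\le C\bigl(t^{-1/2}+d^{-1/2}\bigr).
\end{equation}

\begin{prop}\label{prop:pair}
There is an absolute constant $c_0>0$ with the following property. Let $A_1,A_2$ be independent standard Gaussian $m\times d$ matrices. With probability at least $1-Cd^{-1/2}$,
\[
\min_{\|x\|=1}\|\so(A_1x)-\so(A_2x)\|\le
\begin{cases}
2\sqrt m\,(C/m)^{m/(m-d+1)},& d\le m\le c_0d\log d,\\[2pt]
C\,\omega_m(\sigma_*(m,d)),& c_0d\log d<m\le d^\alpha .
\end{cases}
\]
\end{prop}

\begin{proof}
We use the notation of Section~\ref{sec:order} in dimension $m$. Let $H$ be a symmetric function with $0\le H\le K_r$ and $\bar H:=\iint H\,d\gamma_m\,d\gamma_m\ge\frac12$. Put
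\[
Z:=\int H(A_1x,A_2x)\,dx,
\]
where $dx$ is the uniform probability measure on the sphere. Then $\EX Z=\bar H$. Write $H=\sum H_{\nu\nu'}\,e_\nu\otimes e_{\nu'}$ in $L^2$. By~\eqref{eq:hermite}, $\EX Z^2=\EX Q(\rho)$, where for fixed $x,x'$
\[
Q(\rho):=\EX\bigl[H(A_1x,A_2x)H(A_1x',A_2x')\bigr]=\sum_{\nu,\nu'}\rho^{|\nu|+|\nu'|}H_{\nu\nu'}^2 .
\]
The kernel $H$ is nonnegative and dominated by $K_r$, so it defines an operator of norm at most $1$ on $L^2(\gamma_m)$. Hence $\sum_{\nu'}H_{\nu\nu'}^2\le1$ for each $\nu$. Since $H_{\emptyset\emptyset}=\bar H$, separating $\nu=\emptyset$ from the other terms gives
\[
Q(\rho)-\bar H^2\le|\rho|+P(|\rho|)-1\le5|\rho|P(|\rho|).
\]
By Chebyshev's inequality and~\eqref{eq:overlap},
\begin{equation}\label{eq:cheb}
\PP(Z=0)\le4\Var Z\le Cd^{-1/2}+4\EX[Q(\rho);\mathcal N].
\end{equation}
If $Z>0$, then $H(A_1x,A_2x)>0$ for some unit vector $x$. We now choose $\sigma$ and $H$ so that the last term of~\eqref{eq:cheb} is at most $C/d$.

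\smallskip
\emph{The range $d\le m\le c_0d\log d$.}
Let $F(g):=\sum_\Pi\exp(-m^2\|g-\Pi g\|^2/4)$. By~\eqref{eq:perm},
\[
\int F\,d\gamma_m=\sum_\Pi\prod_\zeta\Bigl(1+\frac{m^2}2|1-\zeta|^2\Bigr)^{-1/2}\le\sum_\Pi(\sqrt2/m)^{k(\Pi)}\le3^m .
\]
So the permutation-invariant set $\Omega:=\{g:\|g\|^2\le16m,\ F(g)\le16\cdot3^m\}$ has measure at least $7/8$. By~\eqref{eq:mehler},
\[
K_s(g,g)=\frac{(1-s^2)^{-m/2}}{m!}\,\exp\Bigl(\frac{s\|g\|^2}{1+s}\Bigr)\sum_\Pi\exp\Bigl(-\frac{s\|g-\Pi g\|^2}{2(1-s^2)}\Bigr).
\]
If $1-s^2\le m^{-2}$, the last sum is at most $F(g)$. The series in~\eqref{eq:mehler} shows that $K_s(g,g)$ increases with $s$, and that $K_s(g,g')^2\le K_s(g,g)K_s(g',g')$. Therefore
\begin{equation}\label{eq:diag}
K_s(g,g')\le C^m\Bigl(1+\bigl(m\sqrt{1-s^2}\bigr)^{-m}\Bigr)\qquad(g,g'\in\Omega,\ 0\le s<1).
\end{equation}

For $\sigma\le1$ let $H$ equal $K_r$ on the set where $g,g'\in\Omega$ and $\|\so g-\so g'\|\le2\sigma\sqrt m$, and let $H=0$ elsewhere. By Lemma~\ref{lem:noise}(a), $\bar H\ge1-\frac18-\frac18-\frac14=\frac12$. In the definition of $Q(\rho)$, bound the second factor by $K_r$ and condition on $(A_1x,A_2x)$. Then~\eqref{eq:hermite} gives
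\[
Q(\rho)\le\iint HK_s\,d\gamma_m\,d\gamma_m,\qquad s:=r\rho^2 .
\]
We have $1-s^2\ge\max\{1-r,\theta^2\}\ge\frac14\max\{\sigma,\theta\}^2$. Moreover, since $m\ge d$,
\[
\EX\max\{\sigma,\theta\}^{-m}\le\sum_{i\ge0}(2^i\sigma)^{-m}(2^{i+1}\sigma)^{d-1}\le2^d\sigma^{-(m-d+1)} .
\]
With~\eqref{eq:diag} we obtain, for an absolute constant $C_1>1$,
\[
\EX[Q(\rho);\mathcal N]\le C_1^m\bigl(d^{-(d-1)/3}+m^{-m}\sigma^{-(m-d+1)}\bigr).
\]
Take $c_0:=1/(4\log C_1)$, so that $C_1^m\le M$, and take $\sigma:=(2C_1/m)^{m/(m-d+1)}$. The right side is then at most $d^{-1}+2^{-m}$. This proves the first bound.

\smallskip
\emph{The range $c_0d\log d<m\le d^\alpha$.}
Let $\sigma:=t\sigma_*(m,d)$, where $t\ge\max\{1,1/c_0\}$ is an absolute constant so large that the right side of~\eqref{eq:trunc} is at most $\frac14$. Then $1/m\le\sigma\le(\log m)^{-2}$. Let $H$ equal $K_r$ on the set where $K_r\le M$ and $\|\so g-\so g'\|\le C\omega_m(\sigma)$, and let $H=0$ elsewhere. If $C$ is large, Lemma~\ref{lem:noise}(a) gives $\bar H\ge\frac12$. Now $Q(\rho)\le M\bar H\le M$, so $\EX[Q(\rho);\mathcal N]\le d^{-1}$ by~\eqref{eq:overlap}. The second bound follows from~\eqref{eq:cheb} and~\eqref{eq:omega}.
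\end{proof}

\subsection{Proof of Theorem~\ref{thm:dist}}

\begin{proof}
We work on the event~\eqref{eq:norm}, so that $\frac12\sqrt n\le b(f_A)\le3\sqrt n$. The upper bound in (a) follows from Proposition~\ref{prop:count}(i). For the upper bound in (b), we may assume that $\max\{\|x\|,\|y\|\}=1$, so $\delta:=\|x-y\|\le2$. Then $\min\{\delta,\sigma_*\}\ge\delta\sigma_*/2$. Theorem~\ref{thm:modulus} and~\eqref{eq:omega} give $a(f_A)\ge c_\alpha\omega_n(\sigma_*)$, and we apply~\eqref{eq:omegastar}.

For the lower bounds let $m:=\lfloor n/2\rfloor$. If $n$ is even, put $d':=d$. If $n$ is odd, restrict $x$ to the hyperplane orthogonal to the last row of $A$, and put $d':=d-1$. In both cases the first $2m$ rows act on a space of dimension $d'$ as two independent Gaussian matrices, which we call $A_1$ and $-A_2$. Apart from a possible zero entry,
\[
Ax=(A_1x,-A_2x),\qquad A(-x)=(-A_1x,A_2x).
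\]
Match $A_1x$ with $A_2x$, and $-A_2x$ with $-A_1x$. For a unit vector $x$ this gives
\[
a(f_A)\le\tfrac12\|f_A(x)-f_A(-x)\|\le\|\so(A_1x)-\so(A_2x)\| .
\]
We apply Proposition~\ref{prop:pair} with $d'$ and $2\alpha$ in place of $d$ and $\alpha$.

If $m\le c_0d'\log d'$, we get $\kappa(f_A)\ge\frac14(m/C)^{m/(m-d'+1)}$. The exponent is $n/(n-2d+2)$ for even $n$ and $(n-1)/(n-2d+3)$ for odd $n$, which gives (a). This bound is also at least $cn$, which gives (b) if $n\ge d\log d$.

If $m>c_0d'\log d'$, then~\eqref{eq:omegastar} gives $a(f_A)\le C\sqrt{\ell/(d\log d)}$, and (b) follows. If in addition $n\le d\log d$, we get $\kappa(f_A)\ge cn$. In this range $n^{(2d-4)/(n-2d+3)}\le C$, so (a) holds after decreasing $c$.
\end{proof}

\section{The Noise Threshold}\label{sec:noise}

We now prove Theorem~\ref{thm:noise}. Put $\xi:=Ax$, and let $r$ and $\xi'$ be as in~\eqref{eq:coupling}. Then $rY=\Pi\xi'$.

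\subsection{Recovery by Least Squares}

\begin{proof}[Proof of Theorem~\ref{thm:noise}(a)]
Compare $\hat x_{\rm LS}$ with the competitor $x/r$. By homogeneity, $\|f_A(r\hat x_{\rm LS})-\so\xi'\|\le\|\so\xi-\so\xi'\|$. Hence
\[
\|f_A(r\hat x_{\rm LS})-f_A(x)\|\le2\|\so\xi-\so\xi'\| .
\]
Let $\delta:=\|r\hat x_{\rm LS}-x\|$. Since $\sigma\le1$, we have $\|\hat x_{\rm LS}-x\|\le\delta/r+(1/r-1)\le2\delta+\sigma$. So an error larger than $3t\sigma$ forces $\min\{\delta,\sigma_*\}\ge t\sigma$. On the event of Theorem~\ref{thm:modulus}, this implies
\[
2\|\so\xi-\so\xi'\|\ge c_\alpha\omega_n(t\sigma)\ge c_\alpha\sqrt t\,\omega_n(\sigma).
\]
We have $\sigma\le\sigma_*\le(\log n)^{-2}$. By Lemma~\ref{lem:noise}(a) and Markov's inequality, the last event has probability at most $C_\alpha/t$.
\end{proof}

\subsection{Impossibility of Recovery}

\begin{proof}[Proof of Theorem~\ref{thm:noise}(b) and (c)]
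Given $(A,x)$, the vector $rY$ has density $K_r(Ax,\cdot)$ with respect to $\gamma_n$. Let $\EX_0$ denote expectation over $A$ and an independent $g\sim N(0,I_n)$, and regard $\hat x$ as a function of $(A,g)$. Then
\[
\EX\inner{\hat x}{x}^2=\EX_0\int\inner{\hat x}{x}^2K_r(Ax,g)\,dx .
\]
Let $0\le H\le K_r$, let $\bar H:=\iint H\,d\gamma_n\,d\gamma_n$, and put $V:=\int xx^{\!\top}H(Ax,g)\,dx$. Splitting $K_r=H+(K_r-H)$ and using $\|\hat x\|\le1$, we get
\begin{equation}\label{eq:split}
\EX\inner{\hat x}{x}^2\le\EX_0\inner{\hat x}{V\hat x}+1-\bar H\le\bigl(\EX_0\|V\|_F^2\bigr)^{1/2}+1-\bar H .
\end{equation}
With $x$, $x'$ and $\rho$ as in Section~\ref{subsec:sym},
\[
\EX_0\|V\|_F^2=\EX[\rho^2Q_0(\rho)],\qquad Q_0(\rho):=\EX_0\bigl[H(Ax,g)H(Ax',g)\bigr].
\]
By~\eqref{eq:hermite} and~\eqref{eq:mehler},
\begin{equation}\label{eq:Q0}
Q_0(\rho)\le\EX_0\bigl[K_r(Ax,g)K_r(Ax',g)\bigr]=\sum_\nu(r^2\rho)^{|\nu|}\le P(r^2|\rho|).
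\end{equation}
Suppose that we also have $Q_0\le M$. We use this bound on $\mathcal N$, and~\eqref{eq:Q0} on its complement. Then~\eqref{eq:overlap} gives $\EX_0\|V\|_F^2\le C/d$, and~\eqref{eq:split} becomes
\[
\EX\inner{\hat x}{x}^2\le Cd^{-1/2}+1-\bar H .
\]

For (b), take $H:=K_r\mathbf 1\{K_r\le M\}$. Then $Q_0\le M$. Since $\sigma\ge\sigma_*\ge1/n$, \eqref{eq:trunc} gives $1-\bar H\le C(\sqrt{\sigma_*/\sigma}+d^{-1/2})$.

For (c), take $H:=K_r$, so that $\bar H=1$. By~\eqref{eq:Q0} and~\eqref{eq:P},
\[
Q_0\le P(r^2)\le\exp\Bigl(\frac{2r^2}{1-r^2}\Bigr)=\exp(2\sigma^{-2})\le M .
\]
This holds for every $n$, and the proof is complete.
\end{proof}

\end{document}
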